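# Limits of Spectral Decay for Random Objects under Equivalent Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling (MDS) represents a random object in a metric space of negative type by $p$ coordinates and discards the spectral tail of the centered distance kernel. We study how small this tail can be made by passing to a bi-Lipschitz equivalent metric of negative type, a change that preserves conditional independence. For bounds that are uniform over distributions and scales, we prove a dichotomy. Doubling snowflakes admit exponential decay, and on every other separable space the worst-case tail is at least that of the uniform law on an interval. For Euclidean cubes and the circle, a change of the distance by a factor of at most $1+\varepsilon$ gives every distribution a tail of at most $\exp(-p^{1/3-o(1)})$. The exponent $1/3$ is optimal among rotation-invariant metrics on the circle. Without invariance, we prove the lower bound $c\exp(-C\sqrt p)$ for every nonconstant Lipschitz image of a uniform random vector. On bounded domains, the new metrics make the combined truncation, MDS and Nyström error of order $n^{-1}$ up to logarithms.

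## 1 Introduction

Many methods for random objects begin by converting pairwise distances into coordinates. A metric $d$ of negative type can be written as $d(s,t)=\|\Phi(s)-\Phi(t)\|^2$ for a map $\Phi$ into a Hilbert space (Lyons, 2013), and MDS retains the first $p$ principal components of $\Phi(V)$. Zhang, Yang and Shao (2026) use these coordinates to test conditional independence. Their error bounds contain the spectral tail $\sum_{j>p}\theta_j$ of the centered distance kernel. Their Assumption 5(i) allows the eigenvalues $\theta_j$ to decay polynomially or exponentially, and the exponential case gives the faster rates in their Corollary 2.

Familiar metrics belong to the polynomial case. For the uniform law on $[0,1]^D$ with the Euclidean distance, the tail is of order $p^{-1/D}$ (Widom, 1963). However, conditional independence does not change when the metric is replaced by an equivalent one, so the decay is partly a matter of choice. The obstacle is the triangle inequality. The squared Euclidean distance has only $D$ nonzero eigenvalues, but it is not a metric. For a metric, no three embedded points may form an obtuse angle, so even a curve needs infinitely many coordinates. We therefore ask:

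> *How fast can the MDS spectrum decay when the metric may be replaced by any equivalent metric of negative type? For which random objects is exponential decay possible?*

MDS spectra have been studied for spheres, tori and other spaces with their standard metrics (Lim and Mémoli, 2024; Ma and Stepanov, 2024). In metric geometry, Danzer and Grünbaum (1962) showed that a set without obtuse angles in $\mathbb R^p$ has at most $2^p$ points. Goemans showed that the squared distances of such a set embed into a Hilbert space with distortion $\sqrt p$ (see Deshpande, Harsha and Venkat, 2015). Magen and Moharrami (2008) ruled out a general dimension reduction theorem for finite metrics of negative type. These results leave open how well a connected set without obtuse angles can be approximated in few dimensions.

We make three contributions.

**1. A characterization of exponential decay.** For $0<\alpha<1$, we construct a metric of negative type within a factor $1+\varepsilon$ of $\|x-y\|^\alpha$ whose tails decay exponentially for all distributions with bounded support (Theorem 1). Doubling snowflakes are exactly the separable spaces that admit such a bound uniformly over distributions and scales. On all other separable spaces, the uniform bound is at least $\sum_{j>p}(\pi j)^{-2}$ (Theorem 2).

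**2. An intermediate regime with exponent $1/3$.** On a cube or a circle, a change of the distance by a factor $1+\varepsilon$ gives tails of at most $\exp(-p^{1/3-o(1)})$ (Theorem 3). We prove a matching lower bound for the uniform law under rotation-invariant metrics on the circle (Theorem 4). Without invariance, we rule out exponential decay whenever the object is a nonconstant Lipschitz function of a uniform random vector (Theorem 5).

**3. Nearly parametric embedding error.** On bounded domains with the new metrics, a polylogarithmic number of coordinates makes the combined truncation and estimation error of order $n^{-1}$ up to logarithms. For a nondegenerate law, this error is never of smaller order than $n^{-1}$ (Proposition 2 and Corollary 1).

**Relation to existing work.** The snowflake embeddings of Kahane (1981), Assouad (1983) and Gottlieb and Krauthgamer (2015) approximate distances in finitely many dimensions. Their squared distances satisfy the triangle inequality only up to a constant, and such a constant cannot in general be removed by an equivalent change of metric (Lee and Moharrami, 2010). Our constructions keep the triangle inequality exactly. The random selection of frequencies in Theorem 3 adapts an idea of Bourgain (1983) for sums of sines. The passage from the absence of approximate geodesics to the snowflake property in Theorem 2 is due to Laakso (see Tyson and Wu, 2005), and we include a short proof.

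Section 2 describes the metrics, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|_{\mathbb T}$ be the distance from $t$ to the nearest integer. For a function $f$ on $\mathbb R$, write
$$\Delta f(t,h)=f(t)+f(h)-f(t+h).$$
Two metrics are *equivalent* if their ratio is bounded away from zero and infinity. A space is *doubling* if every bounded set can be covered by a fixed number of sets of at most half its diameter. It is a *snowflake* if its metric is equivalent to $\varrho^\alpha$ for some metric $\varrho$ and some $0<\alpha<1$. Positive constants $c,C$ may change from line to line and do not depend on $p$ or the sample size.

## 2 Hilbert Embeddings and Construction of the Metrics

### 2.1 Spectral tails

Let $(\mathsf V,d)$ be a separable metric space of negative type, and let $V\sim P$ have a finite first moment. The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of the centered distance kernel are those of the covariance operator of $\Phi(V)$. Hence
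$$T_p(P,d):=\sum_{j>p}\theta_j=\min_{\dim E\le p}\mathbb E\,\mathrm{dist}\{\Phi(V),E\}^2,\tag{1}$$
where $E$ ranges over affine subspaces. We also use the scale-free worst case
$$\tau_p(d)=\sup_P\frac{T_p(P,d)}{\mathrm{diam}_d(\mathrm{supp}\,P)},$$
where $P$ ranges over nondegenerate laws with bounded support.

Our metrics are built from series $\psi(t)=\sum_\lambda a_\lambda(1-\cos2\pi\lambda t)$ with $a_\lambda\ge0$. Each term of $\psi(s-t)$ is a squared distance in the plane. By (1), if we retain $p/2$ terms, then $T_p$ is at most the supremum, over pairs in $\mathrm{supp}\,P$, of the sum of the other terms. The triangle inequality holds exactly when $\Delta\psi\ge0$. We therefore need subadditive series with few frequencies at each scale.

We use two subadditive functions with nonnegative coefficients. For $0<u\le1/2$,
$$\min(|t|_{\mathbb T},u)=\sum_{n\ge1}\frac{2\sin^2(\pi nu)}{\pi^2n^2}(1-\cos2\pi nt),\qquad |\sin\pi t|=\frac4\pi\sum_{n\ge1}\frac{1-\cos2\pi nt}{4n^2-1}.\tag{2}$$

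### 2.2 Linked scales for snowflakes

Fix $0<\alpha<1$ and put $w_k=2^{-\alpha k}$ for $k\in\mathbb Z$. A first attempt is $\psi(t)=\sum_kw_kg(2^kt)$ with a trigonometric polynomial $g$. At a dyadic rational $t$, all fine levels repeat their behavior at zero. Thus $\Delta\psi(t,h)=-ah+o(h)$, where $a$ is the slope of the coarse levels at $t$, and the triangle inequality fails whenever $a\ne0$.

We repair this by letting each level record the phases of a few coarser levels. For $k\ne0$, let $s(k)$ be the largest power of two dividing $k$. For an integer $M$, define
$$J_k=\{k-is(k):0\le i\le M\},\qquad J_0=\{0\},$$
and set
$$f_{jk}(t)=1-\cos^2(\pi2^jt)\cos^2(\pi2^kt),\qquad\chi(t)=\sum_{k\in\mathbb Z}w_k\sum_{j\in J_k}f_{jk}(t).$$
Each level has at most $M+1$ links, yet any two levels are close, relative to their distance, to a linked pair. This is the idea of a well-separated pair decomposition (Callahan and Kosaraju, 1995), applied to the set of scales. Our metric on the line is given by
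$$\psi(t)=\sum_{k\in\mathbb Z}w_kg_R(2^kt)+\eta\chi(t),\tag{3}$$
where $\eta>0$ is small and the trigonometric polynomial $g_R$ is specified in Appendix A.

### 2.3 Sampled frequencies for the circle

For $\alpha=1$, collinear triples leave no slack in the triangle inequality. We first create a summable amount of slack. Let $\varepsilon_l$ be proportional to $1/\{l\log^2(l+1)\}$, with $\sum_{l\ge1}\varepsilon_l=\varepsilon<1$, and put
$$\psi_*(t)=|t|_{\mathbb T}+\sum_{l\ge1}\varepsilon_l\min(|t|_{\mathbb T},2^{-l})=\sum_{n\ge1}a_n(1-\cos2\pi nt).$$
By (2), $0\le a_n\le n^{-2}$. The octave $2^{l-1}\le n<2^l$ therefore has total coefficient $A_l\le2^{1-l}$.

From this octave, draw $N_l=\lceil\Lambda\varepsilon_l^{-2}\log(l+1)\rceil$ frequencies $\xi_{li}$ with probabilities $a_n/A_l$. Here $\Lambda$ is a large constant and all draws are independent. Set
$$\psi(t)=\sum_{l\ge1}\frac{A_l}{N_l}\sum_{i=1}^{N_l}(1-\cos2\pi\xi_{li}t).\tag{4}$$
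The first $K$ octaves contain $O(K^3\log^5K)$ frequencies, and the remaining terms sum to $O(2^{-K})$.

## 3 Theoretical Guarantees and Lower Bounds

We first treat bounds that are uniform over scales, then bounds on a fixed cube or circle, and finally the error of the estimated embedding.

### 3.1 Exponential decay and a dichotomy

**Theorem 1.** *Let $D\ge1$, $0<\alpha<1$ and $\varepsilon>0$. There is a translation-invariant metric $d$ of negative type on $\mathbb R^D$ such that*
$$\|x-y\|^\alpha\le d(x,y)\le(1+\varepsilon)\|x-y\|^\alpha\qquad\text{and}\qquad\tau_p(d)\le Ce^{-cp}\quad(p\ge1).$$
*The constants depend only on $D$, $\alpha$ and $\varepsilon$.*

Exponential decay is thus compatible with a connected support of any finite topological dimension. The next theorem identifies all spaces on which it can be achieved uniformly.

**Theorem 2.** *For a separable metric space with at least two points, the following are equivalent.*

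1. *Some equivalent metric $d$ of negative type satisfies $\tau_p(d)<\sum_{j>p}(\pi j)^{-2}$ for at least one $p\ge1$.*
2. *Some equivalent metric $d$ of negative type satisfies $\tau_p(d)\le Ce^{-cp}$ for all $p\ge1$.*
3. *The space is a doubling snowflake.*

*The threshold in the first statement is asymptotically sharp: the usual distance on $[0,1]$, which is not a snowflake, has $p\,\tau_p\to\pi^{-2}$.*

Beating the interval at a single truncation level therefore forces exponential decay under an equivalent metric. A robust form of the argument of Danzer and Grünbaum (1962) shows that faster decay is impossible for diffuse laws.

**Proposition 1.** *Let $d$ be of negative type and let $P$ have a finite first moment. If, for some $s>0$, every ball of radius $r$ has probability at most $C_0r^s$, then $T_p(P,d)\ge\frac1{25}(2C_03^p)^{-1/s}$.*

In particular, the uniform law on a cube has $\log(1/T_p)\asymp p$ under the metric of Theorem 1.

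### 3.2 Stretched exponential decay

Cubes and circles are not snowflakes, so Theorem 2 rules out fast decay of $\tau_p$. The hard distributions, however, may have supports that shrink as $p$ grows. If the tail is not divided by the diameter of the support, much faster decay is possible.

**Theorem 3.** *Let $d_0$ be arc length on $\mathbb T$ or the Euclidean distance on $[0,1]^D$, and let $\varepsilon>0$. There is a metric $d$ of negative type, depending only on the difference of its arguments, such that $d_0\le d\le(1+\varepsilon)d_0$ and*
$$\sup_PT_p(P,d)\le C\exp\{-c\,p^{1/3}(\log p)^{-5/3}\}\qquad(p\ge2).$$

**Theorem 4.** *Let $d$ be a rotation-invariant metric of negative type on $\mathbb T$ that is bounded by a multiple of arc length, and let $P$ be uniform. Then*
$$T_p(P,d)\ge c\exp\{-C\,p^{1/3}(\log p)^{5/3}\}\qquad(p\ge2).$$

Together, these theorems show that the fastest decay among invariant metrics equivalent to arc length is $\exp(-p^{1/3+o(1)})$.

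To see where the exponent comes from, consider $K$ octaves. A Lipschitz metric has bounded total slack, so a typical octave has slack of order at most $1/K$. An average of $m$ oscillations has fluctuations of order $m^{-1/2}$, which suggests $m\approx K^2$ and $p\approx K^3$. The difficulty is that the triangle inequality bounds the fluctuations tightly on one side only. The proof of Theorem 4 converts this one-sided bound into a bound on the sum of squared coefficients.

Without invariance we obtain a weaker exponent, for a much larger class of objects.

**Theorem 5.** *Let $d$ be of negative type, let $g:[0,1]^D\to(\mathsf V,d)$ be Lipschitz and nonconstant, and let $U$ be uniform on $[0,1]^D$. If $P$ has a finite first moment and dominates a positive multiple of the law of $g(U)$, then*
$$T_p(P,d)\ge c\exp(-C\sqrt p)\qquad(p\ge1).$$

The hypothesis is preserved under equivalent metrics of negative type. It covers, for example, Gaussian location families under the $2$-Wasserstein distance when the location has a continuous density. For such objects, no equivalent metric satisfies the exponential case of Assumption 5(i) of Zhang, Yang and Shao (2026).

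### 3.3 Consequences for MDS and Nyström extensions

Let $\phi(t)\in\mathbb R^p$ contain the leading population coordinates. Let $\widehat\phi$ be the MDS embedding of an independent sample $V_1,\ldots,V_n$ from $P$, extended by the Nyström formula. Let $O$ be an orthogonal matrix minimizing $e_n(O)=n^{-1}\sum_i\|O\widehat\phi(V_i)-\phi(V_i)\|^2$. Following Zhang, Yang and Shao (2026), define
$$q_n^2=\mathbb E\,e_n(O)+\mathbb E\|O\widehat\phi(V^\circ)-\phi(V^\circ)\|^2+T_p(P,d),$$
where $V^\circ$ is a new observation.

Their Theorem 5 bounds the first two terms through the inverse squared eigengap. Under their exponential assumption, it gives $q_n^2=O(n^{-1/3})$ at the best choice of $p$. Reconstruction arguments of the kind used for principal components (see Reiß and Wahl, 2020) avoid the eigengap.

**Proposition 2.** *If $\mathrm{diam}_d(\mathrm{supp}\,P)\le1$, $n\ge2$ and $1\le p\le n$, then, with a universal constant $C$,*
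$$T_0(P,d)/n\le q_n^2\le C\{T_p(P,d)+p(\log n)/n\}.$$

Substituting the bounds of Theorems 2 and 3 gives the following rates.

**Corollary 1.** *For a sufficiently large constant $C_1$ and all large $n$, the following hold uniformly in $P$.*

1. *A bounded doubling snowflake has an equivalent metric of negative type for which $p=\lceil C_1\log n\rceil$ gives $q_n^2\le C(\log n)^2/n$.*
2. *For the metrics of Theorem 3, $p=\lceil C_1(\log n)^3(\log\log n)^5\rceil$ gives $q_n^2\le C(\log n)^4(\log\log n)^5/n$.*

For comparison, the uniform law on $[0,1]^D$ with the Euclidean distance has $q_n^2\ge T_n\ge cn^{-1/D}$ for every $p\le n$. An arbitrarily small relative change of the distance thus removes $D$ from the exponent.

## 4 Conclusion

We have characterized the spaces that admit uniformly exponential MDS spectra under an equivalent metric. For cubes and circles we found a regime strictly between polynomial and exponential decay, and we determined its exponent for invariant metrics on the circle.

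Two limitations remain. For the uniform law under arbitrary equivalent metrics, Theorems 3 and 5 place the best exponent between $1/3$ and $1/2$, and we have not determined it. Also, Corollary 1 concerns the embedding step only. A change of metric alters the conditional distributions that a generative test must learn, and we make no claim about that part of the error.

## Appendix A. Proof of Theorem 1

Fix $\alpha<\gamma<\beta<1$ and take $M=\lceil16/(\gamma-\alpha)\rceil$. For $t,h\in\mathbb R$, put
$$\delta_k(t)=|2^kt|_{\mathbb T},\qquad m_k=\min\{\delta_k(t),\delta_k(h)\},\qquad\mathcal M=\sum_kw_k\sum_{j\in J_k}f_{jk}(t)f_{jk}(h).$$
Since $f_{jk}(t)\le C\min(1,2^k|t|)$ for $j\le k$, we have $\mathcal M\le\chi(t)\le C|t|^\alpha$.

**Lemma 1.** *There are $c_1,C_1>0$ such that $\Delta\chi(t,h)\ge\sum_kw_k(c_1m_k^\beta-C_1m_k)$ for all $t,h$.*

*Proof.* We have $\cos^2(x+y)\ge\cos^2x\cos^2y-2|\sin x\sin y|$. Applying this to both factors of $1-f_{jk}(t+h)$, which lie in $[0,1]$, gives
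$$\Delta f_{jk}(t,h)\ge f_{jk}(t)f_{jk}(h)-2\pi(m_j+m_k).$$
As $\sum_{k\ge j}w_k\le Cw_j$, it follows that $\Delta\chi\ge\mathcal M-C_1\sum_kw_km_k$. It remains to show that $\sum_kw_km_k^\beta\le C\mathcal M$.

Fix $l$ with $m_l>0$. By symmetry, assume $\delta_l(h)\le\delta_l(t)$. Note that $\delta_{k+1}\le2\delta_k$, with equality when $\delta_k\le1/4$. Let $a,b\ge l$ be the first levels with $\delta_a(t)\ge1/4$ and $\delta_b(h)\ge1/4$. Then $a\le b$ and $m_l\le2^{l-b}$, so
$$w_lm_l^\gamma\le w_b2^{-(\gamma-\alpha)(b-a)}.$$

Let $s\ge1$ be the least power of two with $Ms\ge b-a$, so that $s\le1+2(b-a)/M$. Let $k$ be the largest odd multiple of $s$ with $k\le b$. Let $j$ be the largest element of $J_k$ with $j\le a$, which exists because $k-Ms\le a$. Then $b-k<2s$ and $a-j<2s$. Hence $\delta_j(t)$ and $\delta_k(h)$ are both at least $2^{-2s-2}$. Using $|\sin\pi x|\ge2|x|_{\mathbb T}$, we obtain
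$$f_{jk}(t)f_{jk}(h)\ge\sin^2(\pi2^jt)\sin^2(\pi2^kh)\ge2^{-8s-4}\ge2^{-12}\,2^{-(\gamma-\alpha)(b-a)}.$$

Since $w_k\ge w_b$, this proves $w_lm_l^\gamma\le S:=2^{12}\mathcal M$ for every $l$. If $S=0$, all $m_l$ vanish. Otherwise,
$$\sum_lw_lm_l^\beta\le S\sum_l\min\{w_l/S,\,(w_l/S)^{1-\beta/\gamma}\}\le CS,$$
because the last series decays geometrically in both directions. ∎

**Choice of $g_R$.** For $0<r\le1/4$, let
$$G(x)=\alpha(1-\alpha)\int_r^{2r}\min(|x|,u)u^{\alpha-2}\,du,\qquad g(x)=G(|x|_{\mathbb T})+r|\sin\pi x|.$$
A change of variables gives $\sum_kw_kG(2^kt)=|t|^\alpha$. Moreover, $0\le G\le r^\alpha$, and $G(|x|_{\mathbb T})=G(x)$ for $|x|\le1/2$. Therefore
$$\Big|\sum_kw_kg(2^kt)-|t|^\alpha\Big|\le Cr^\alpha|t|^\alpha,\tag{5}$$
with $C$ depending only on $\alpha$.

Both terms of $g$ are subadditive, and the second gives $\Delta g(x,y)>0$ whenever $x,y\notin\mathbb Z$. Let $L$ be the Lipschitz constant of $g$. By (2), $g(x)=\sum_na_n(1-\cos2\pi nx)$ with $a_n\ge0$. Define
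$$g_R(x)=\sum_{n\le R}(1-n/R)a_n(1-\cos2\pi nx).$$
This is a Fejér mean of $g$ minus a constant. It is nonnegative and $L$-Lipschitz, and $e_R=\|g_R-g\|_\infty\to0$.

**The triangle inequality.** Choose $\mu\in(0,1/2)$ so that $C_1m\le c_1m^\beta/2$ for $0\le m\le\mu$. By compactness, $\Delta g(x,y)\ge c_2>0$ when $|x|_{\mathbb T},|y|_{\mathbb T}\ge\mu$. Take $0<\eta\le c_2/(2C_1)$. Then take $R$ so large that
$$3e_R\le c_2/2,\qquad(3e_R)^{1-\beta}L^\beta\le\eta c_1/2.$$
By Lemma 1, the function (3) satisfies
$$\Delta\psi(t,h)\ge\sum_kw_k\big\{\Delta g_R(2^kt,2^kh)+\eta(c_1m_k^\beta-C_1m_k)\big\}.$$
If $m_k\ge\mu$, the expression in braces is at least $c_2-3e_R-\eta C_1\ge0$. If $m_k<\mu$, it is nonnegative because
$$\Delta g_R(2^kt,2^kh)\ge-\min(3e_R,Lm_k)\ge-(3e_R)^{1-\beta}(Lm_k)^\beta\ge-\eta c_1m_k^\beta/2.$$
Thus $\Delta\psi\ge0$.

**Distortion and tails.** Replacing $g$ by $g_R$ changes the sum in (5) by at most
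$$\sum_kw_k\min(e_R,2L2^k|t|)\le CL^\alpha e_R^{1-\alpha}|t|^\alpha.$$
Choosing $r$, then $\eta$, then $1/R$ small makes $\psi(t)/|t|^\alpha$ uniformly as close to one as we wish.

The spherical average of $|\langle\omega,x\rangle|^\alpha$ is a constant multiple of $\|x\|^\alpha$, and its Riemann sums converge uniformly on $\|x\|=1$. Hence a finite sum $d(x,y)=\sum_ic_i\psi(\langle\omega_i,x-y\rangle)$ with $c_i>0$ has the required distortion.

Level $k$ of this metric has boundedly many frequencies and is at most $Cw_k\min(1,2^k\|x-y\|)$. Suppose that $\mathrm{supp}\,P$ has Euclidean diameter $\ell\asymp2^{-k_0}$. Retaining the levels $|k-k_0|\le N$ uses $O(N)$ coordinates and leaves at most $C\ell^\alpha2^{-\min(\alpha,1-\alpha)N}$. This proves the bound on $\tau_p$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Statement 2 clearly implies statement 1.

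*Statement 3 implies statement 2.* Let the metric be equivalent to $\varrho^\alpha$, with $\varrho$ doubling, and fix $\beta\in(\alpha,1)$. Assouad's theorem (Assouad, 1983) gives a map $f$ into some $\mathbb R^D$ with $\|f(x)-f(y)\|\asymp\varrho(x,y)^\beta$. Pull back the metric of Theorem 1 with exponent $\alpha/\beta$.

*Statement 1 implies doubling.* Statement 1 gives $\tau_p<1/6-\pi^{-2}<0.1$. After scaling, consider $N$ points at mutual distances at least $1/4$ in a set of diameter one, and let $P$ be uniform on them. Write their embeddings as $y_i+z_i$, where $y_i$ is the projection onto an optimal subspace in (1).

The $y_i$ can be split into at most $C_p$ groups of squared diameter at most $0.01$, with $C_p$ depending only on $p$. In a group of size $N'$,
$$\sum_i\|z_i\|^2\ge\frac1{2N'}\sum_{i,j}\|z_i-z_j\|^2\ge0.12(N'-1).$$
Thus $0.1>0.12(1-C_p/N)$, and $N<6C_p$. A maximal $1/4$-separated subset now gives a cover by boundedly many sets of diameter at most $1/2$.

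*Statement 1 implies the snowflake property.* We claim that there is $\eta\in(0,1)$ with the following property. Every finite chain whose endpoints are at distance $r>0$, and whose steps are at most $\eta r$, has length at least $(1+\eta)r$.

Suppose that a chain $x_0,\ldots,x_N$ violates this, and scale so that $r=1$. Let $\ell_i$ be its cumulative lengths. The triangle inequality gives $|\ell_i-\ell_j|-\eta\le d(x_i,x_j)\le|\ell_i-\ell_j|$. For $s\in[0,1]$, let $x(s)$ be the last $x_i$ with $\ell_i\le s$. The image has diameter at most one, and $d\{x(s),x(t)\}$ is within $2\eta$ of $|s-t|$.

The two centered kernels on $[0,1]^2$ then differ by at most $4\eta$, and so do their traces and their corresponding eigenvalues. The centered kernel of $|s-t|$ has eigenfunctions $\cos\pi jt$ and eigenvalues $(\pi j)^{-2}$. Hence
$$\tau_p\ge\sum_{j>p}(\pi j)^{-2}-4(p+1)\eta.$$
This contradicts statement 1 for small $\eta$ and proves the claim.

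Choose $q>1$ with $(\eta/2)^{q-1}(1+\eta/2)\ge1$. We show by induction on the number of steps that every chain with endpoint distance $r$ satisfies
$$\sum_id(x_{i-1},x_i)^q\ge(\eta r/2)^q.$$
This is clear if some step is at least $\eta r/2$. Otherwise, cut the chain whenever it reaches distance $\eta r/2$ or more from the previous cut. The complete pieces are proper subchains with endpoint distances $r_i\in[\eta r/2,\eta r)$, and any remaining piece has endpoint distance below $\eta r/2$. By the claim, $\sum_ir_i\ge(1+\eta/2)r$. Hence $\sum_ir_i^q\ge r^q$, and the induction hypothesis for the pieces completes the step.

The infimum of $\sum_id(x_{i-1},x_i)^q$ over chains is therefore a metric equivalent to $d^q$. So $d$ is a snowflake.

*Sharpness.* For $|t|\le1$, we have $|t|=t^2+\sum_{n\ge1}(1-\cos2\pi nt)/(\pi n)^2$. The $n$th term is realized on a circle of squared radius $1/(2\pi^2n^2)$. Retain $t^2$ and the terms with $n\le(p-1)/2$. By scaling, this gives $\tau_p\le(1+o(1))/(\pi^2p)$ for the interval. The uniform law gives the matching lower bound. ∎

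**Proof of Proposition 1.** Let $T>T_p$. The set $A$ of points whose embedding has squared distance at most $2T$ from an optimal subspace has probability at least $1/2$. Take finitely many points of $A$ at mutual distances at least $25T$, and let $y_i$ be their projections.

The triangle inequality says that $\langle\Phi_k-\Phi_i,\Phi_j-\Phi_i\rangle\ge0$. For $w=y_j-y_i$ with $i\ne j$, it follows that
$$\|w\|^2\ge17T,\qquad-8T\le\langle y_k-y_i,w\rangle\le\|w\|^2+8T\quad\text{for all }k.$$
Let $\mathcal K$ be the convex hull of the $y_k$. Since $(\|w\|^2+8T)/3<\|w\|^2/2$, the perpendicular bisector of $y_i$ and $y_j$ separates $y_i+(\mathcal K-y_i)/3$ from $y_j+(\mathcal K-y_j)/3$. These sets lie in $\mathcal K$, so comparing volumes in its affine hull shows that there are at most $3^p$ points. Thus $A$ is covered by $3^p$ balls of radius $25T$, and $1/2\le3^pC_0(25T)^s$. Let $T\downarrow T_p$. ∎

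## Appendix C. Proof of Theorem 3

Let $\psi$ be given by (4). Write $Z=\psi-\psi_*=\sum_lZ_l$, where $Z_l$ is the centered contribution of octave $l$. Fix a small absolute constant $\delta>0$.

**A uniform deviation bound.** For large $\Lambda$, with positive probability,
$$\sup_{|x|\le2^{2-j}}\Big|\sum_{l=a}^b2^{(1-r)l}Z_l^{(r)}(x)\Big|\le\delta(a-j+1)\varepsilon_a\tag{6}$$
holds for all $1\le j\le a\le b\le2a-j$ and all derivative orders $r\in\{0,1,2\}$.

To prove this, put $u=a-j+1$. The sum involves at most $u$ octaves. Octave $l$ contributes $N_l\ge N_a$ independent centered terms, each bounded by $C/N_l$. At a fixed $x$, Hoeffding's inequality bounds the probability of exceeding half the right side of (6) by
$$2\exp(-c\delta^2u\varepsilon_a^2N_a)\le2(a+1)^{-c\delta^2\Lambda u}.$$
The sum is $C2^b$-Lipschitz in $x$, so a grid of $C4^u/(\delta\varepsilon_a)$ points suffices. For each $(a,u)$ there are $3u$ choices of $(b,r)$. The total failure probability is at most
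$$C\sum_{a,u\ge1}u4^u(\delta\varepsilon_a)^{-1}(a+1)^{-c\delta^2\Lambda u},$$
which is below one for large $\Lambda$. Fix a realization satisfying (6).

**The triangle inequality.** By symmetry and periodicity, assume $0<|h|\le|t|\le1/2$. Choose $1\le j\le n$ with $2^{-j}\le|t|<2^{1-j}$ and $2^{-n}\le|h|<2^{1-n}$, and put $S=\sum_{l=j}^n\varepsilon_l$. Every term of $\psi_*$ is subadditive. For $l\ge j$, the $l$th term contributes at least $\varepsilon_l\min(|h|,2^{-l})$ to $\Delta\psi_*$. Therefore $\Delta\psi_*(t,h)\ge2^{-n}S$.

We bound $\Delta Z$ in three ranges, with absolute constants $C$.

For $l<j$, apply (6) with $r=2$ and all three indices equal to $l$. Since $Z_l(0)=0$, this gives $|\Delta Z_l|\le\delta\varepsilon_l2^l|t||h|$. As $\sum_{l<j}\varepsilon_l2^l\le C\varepsilon_j2^j$, these terms total at most $C\delta2^{-n}S$.

For $j\le l\le n$, split the range into blocks that start at $a=j+2^i-1$, $i\ge0$. By (6) with $r=1$, the derivative of $Y=\sum_{l=j}^nZ_l$ on $|x|\le2^{2-j}$ is bounded by
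$$\delta\sum_{i:\,j+2^i-1\le n}2^i\varepsilon_{j+2^i-1}\le2\delta S,$$
because $\varepsilon_l$ decreases. Hence $|\Delta Y|\le4\delta|h|S$.

For $l>n$, (6) with $r=0$ gives $|\Delta Z_l|\le3\delta2^{-l}(l-j+1)\varepsilon_l$. These terms total at most $C\delta2^{-n}(n-j+1)\varepsilon_n\le C\delta2^{-n}S$.

Thus $|\Delta Z|\le C\delta2^{-n}S$, and $\Delta\psi\ge0$ for small $\delta$.

**Distortion and tails.** Use (6) with $r=2$ for $l<j$, noting that $Z_l(0)=Z_l'(0)=0$, and with $r=0$ for $l\ge j$. This gives $|Z(t)|\le C\delta\varepsilon_j|t|$. For small $\delta$,
$$(1-\varepsilon)|t|_{\mathbb T}\le\psi(t)\le(1+2\varepsilon)|t|_{\mathbb T}.$$
Rescaling $\psi$ and decreasing $\varepsilon$ gives the stated distortion on the circle. Retaining $K$ octaves uses $O(K^3\log^5K)$ coordinates and leaves $O(2^{-K})$, which is the tail bound. For the cube, take a finite positive combination of the functions $\psi\{\langle\omega_i,x-y\rangle/(2\sqrt D)\}$ with unit vectors $\omega_i$, as in Appendix A. ∎

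## Appendix D. Proof of Theorem 4

Write $\psi(t)=d(0,t)=\sum_{n\ge1}a_n(1-\cos2\pi nt)$. Negative type gives $a_n\ge0$, and the eigenvalues are the numbers $a_n/4$, each taken twice. Scale $d$ so that $\sup_{t>0}\psi(t)/t=1$. Then $\psi$ is $1$-Lipschitz.

Dividing $T$ by $t$ with remainder and using subadditivity gives
$$\psi(t)\ge t\psi(T)/T-t^2/T\qquad(t,T>0).\tag{7}$$
Hence $\psi(t)/t\to1$ as $t\downarrow0$. Subadditivity also shows that $L_k=2^k\psi(2^{-k})$ is nondecreasing, with values in $[0,1]$.

Averaging $\psi$ over $[0,1/N]$ gives $\sum_{n\ge N}a_n\le1/N$. Each octave therefore contributes at most $2$ to $\sum_nna_n$. It follows that, for $A\ge1$,
$$\psi(t)\le Ct/A+2\pi t\sum_{1/(At)\le n<A/t}na_n.$$
Take $A$ to be a large constant. For all sufficiently large $k$ and $W$, we obtain
$$\sum_{2^k\le n<2^{k+W}}na_n\ge cW.\tag{8}$$

For a large integer $K$, put $H=\lceil\log_2K\rceil$, $u=2A_0H^2$ and $W=3Hu$. The absolute integer constant $A_0$ is chosen in the next proof.

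**Lemma 2.** *Let $0\le k\le K-4W$ and $\epsilon_k=L_{k+4W}-L_k+1/K$. If $\Gamma$ is a set of at most $K^3$ integers in $[2^{k+2W},2^{k+3W})$, then*
$$\sum_{n\in\Gamma}(na_n)^2\le CH^2\epsilon_k^2.$$

*Proof.* **Step 1: a nonnegative function with small mean.** Let $\ell=2^{-k-4W}$. Let $\widetilde\psi$ be $\psi$ convolved twice with the uniform density on $[-\ell/2,\ell/2]$. Then $|\widetilde\psi-\psi|\le\ell$ and
$$\widetilde\psi'(t)=\sum_nb_n\sin2\pi nt,\qquad b_n=2\pi na_n\Big(\frac{\sin\pi n\ell}{\pi n\ell}\Big)^2\ge0.$$
Here $\sum_nb_n\le CK$, and $b_n\ge na_n$ on $\Gamma$. The derivative $\widetilde\psi'$ is an average of quotients $\{\psi(s+\ell)-\psi(s)\}/\ell$. The triangle inequality therefore gives $\widetilde\psi'\le L_{k+4W}$.

Consequently, for $y>0$, the function
$$G_y(\xi)=2\pi y\int_0^\infty\{L_{k+4W}-\widetilde\psi'(t)\}e^{-2\pi(y+\mathrm i\xi)t}\,dt$$
is positive definite. With $z=2\pi y$, integration by parts and (7) with $T=2^{-k}$ give
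$$z\int_0^\infty\widetilde\psi'(t)e^{-zt}\,dt\ge z^2\int_0^\infty(L_kt-2^kt^2-2\ell)e^{-zt}\,dt=L_k-2^{k+1}/z-2\ell z.$$
Thus $G_y(0)\le\epsilon_k$ for $2^{k+W}\le y\le2^{k+2W}$.

Put $\mathsf P_y(x)=y^2/(y^2+x^2)$ and $\mathsf Q_y(x)=xy/(y^2+x^2)$. Termwise integration shows that, for $\xi>0$,
$$G_y(\xi)=\frac12\sum_nb_n\{\mathsf Q_y(\xi-n)+\mathrm i\,\mathsf P_y(\xi-n)\}+O(Ky/\xi).\tag{9}$$
The remainder comes from the constant $L_{k+4W}$ and the negative frequencies.

**Step 2: separated clusters of frequencies.** For $j\ge0$, let $E_j=\sum_I(\sum_{n\in I\cap\Gamma}b_n)^2$, where $I$ ranges over half-open dyadic intervals of length $2^j$. It suffices to bound $E_0$, and we may assume $E_0>0$. The sequence $E_j$ is nondecreasing and at most $K^3E_0$. Since $W=3Hu$, there is $j\in[k+W,k+2W-u]$ with $E_{j+u}\le2E_j$.

In each dyadic interval of length $2^{j+u}$ with positive mass, select the heaviest subinterval of length $2^j$. If $\beta$ is the vector of selected masses, Cauchy–Schwarz gives $E_j\le\|\beta\|E_{j+u}^{1/2}$. Hence $\|\beta\|^2\ge E_0/2$.

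Now keep either the even or the odd long intervals. We obtain masses $\beta_1,\ldots,\beta_m$, with $m\le K^3$ and $\|\beta\|^2\ge E_0/4$. Let $\xi_1<\cdots<\xi_m$ be the left endpoints of the corresponding short intervals, and put $\xi_0=0$. Consecutive $\xi_r$ differ by at least $2^{j+u}$.

Set $v_0=1$ and $v_r=\beta_r/\|\beta\|$ for $r\ge1$. Define the positive measure
$$\nu=\sum_{0\le s<r\le m}v_rv_s\sum_{n\ge1}b_n\,\delta_{\xi_r-\xi_s-n}.$$
Its total mass is at most $CK^4$. The terms with $s=0$ give $\nu([-2^j,2^j])\ge\|\beta\|$.

**Step 3: positive definiteness.** Let $2^j\le y\le2^{j+u/2}$. For every real $\vartheta$,
$$\sum_{r,s=0}^mv_rv_se^{\mathrm i(r-s)\vartheta}G_y(\xi_r-\xi_s)\ge0.$$
The diagonal contributes at most $2\epsilon_k$. The remainders from (9) total at most $CK^42^{-u/2}\le1/K$. Applying the inequality at $\vartheta$ and at $-\vartheta$ gives
$$\Big|\sum_{s<r}v_rv_s\sin\{(r-s)\vartheta\}\sum_nb_n\mathsf P_y(\xi_r-\xi_s-n)\Big|\le3\epsilon_k+\int|\mathsf Q_y|\,d\nu.$$
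Integrate the sum on the left over $[0,2\pi]$ against $\pi^{-1}\sum_{r=1}^m\sin r\vartheta$, whose $L^1$ norm is $O\{\log(m+1)\}$. For an absolute constant $C_2\ge1$, we obtain
$$\int\mathsf P_y\,d\nu\le C_2H\Big(\epsilon_k+\int|\mathsf Q_y|\,d\nu\Big).\tag{10}$$

**Step 4: averaging over scales.** Measure $x$ and $y$ in units of $2^j$, so that (10) holds for $1\le y\le2^{u/2}$. Let $\eta=1/(12C_2H)$ and $X=\max(|x|,1)$. We have $\mathsf P_y(x)\ge1/2$ for $y\ge X$, and $|\mathsf Q_y(x)|\le\min(y/|x|,|x|/y)$. Therefore
$$\int_1^\infty\mathsf P_y(x)\frac{dy}{y^{1+\eta}}\ge\frac{X^{-\eta}}{2\eta},\qquad\int_1^\infty|\mathsf Q_y(x)|\frac{dy}{y^{1+\eta}}\le3X^{-\eta}.$$
Integrate (10) against $y^{-1-\eta}$ over $[1,2^{u/2}]$. Extending the left integral to infinity adds at most $CK^42^{-\eta u/2}/\eta$. Since $3C_2H=1/(4\eta)$, the term containing $\mathsf Q_y$ can be absorbed on the left. This gives
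$$\|\beta\|\le\int X^{-\eta}\,d\nu\le4C_2H\epsilon_k+CK^42^{-\eta u/2}.$$
If $A_0\ge60C_2$, the last term is at most $C/K$. Hence $E_0\le4\|\beta\|^2\le CH^2\epsilon_k^2$. ∎

**Completion of the proof.** Suppose that $p\le K^3$ and $T_p\le4^{-K}$. Let $\Gamma_*$ index the $p$ largest coefficients $a_n$. Then $\sum_{n\notin\Gamma_*}a_n\le2T_p$, so the integers $n\le2^K$ outside $\Gamma_*$ contribute at most $2^{1-K}$ to $\sum_nna_n$.

Choose $J\asymp K/W$ nonoverlapping blocks $[k,k+4W]$ in $[K/2,K]$. Their values $\epsilon_k$ sum to at most $2$, so at least half have $\epsilon_k\le4/J$. Let $B$ be the union of the bands $[2^{k+2W},2^{k+3W})$ over these blocks. By (8), Cauchy–Schwarz and Lemma 2,
$$cK\le\sum_{n\in B\cap\Gamma_*}na_n\le C\sqrt{pH^2/J}\le C\sqrt{pH^5/K}.$$
Thus $p\ge cK^3/H^5$. For large $p$, this fails at $K=\lceil C'p^{1/3}(\log p)^{5/3}\rceil$ with a large constant $C'$. So $T_p>4^{-K}$ for that $K$. Monotonicity of $T_p$ covers the remaining values of $p$. ∎

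## Appendix E. Proof of Theorem 5

The argument is a Fourier counterpart of Goemans's $\sqrt p$ bound.

The map $g$ is nonconstant on some unit segment parallel to an axis. By continuity, there is a family of parallel segments of positive measure on each of which the mean distance between two independent image points is at least some $c_0>0$. Let $E$ be optimal in (1). By Fubini's theorem and the domination assumption, on one of these segments the mean of $\mathrm{dist}(\Phi\circ g,E)^2$ is at most $CT_p$.

Traverse this segment forward and back. Its image is a $1$-periodic curve $\gamma$ that is $L$-Lipschitz, with $L$ independent of $p$. Write
$$x(s)=\Phi\{\gamma(s)\}-\int_0^1\Phi\circ\gamma=\sum_{n\ne0}x_ne^{2\pi\mathrm ins}.$$
Let $\Pi$ be the projection onto the direction space of $E$. Then $T':=\int_0^1\|x-\Pi x\|^2\le CT_p$.

The centered distance kernel $\langle x(s),x(t)\rangle$ is $L$-Lipschitz in each variable, by the triangle inequality. Parseval's identity and $|nn'|\le(n^2+n'^2)/2$ give
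$$\sum_{n,n'}|nn'|\,|\langle x_n,x_{n'}\rangle|^2\le L^2/(4\pi^2).$$
Thus every partial sum of the positive operator $\sum_n|n|\,x_n\otimes x_n$ has Hilbert–Schmidt norm at most $L/(2\pi)$. It follows that
$$\sum_n|n|\,\|\Pi x_n\|^2\le L\sqrt p/(2\pi).\tag{11}$$

The function $\bar\psi(h)=\int_0^1d\{\gamma(s),\gamma(s+h)\}\,ds$ is even, periodic, subadditive and at most $L|h|$. Its mean is at least $c_0$, so $\bar\psi(t)\ge c_0$ for some $t\in(0,1/2]$. Dividing $t$ by $h$ with remainder gives $c_0\le\bar\psi(h)/(2h)+Lh$. Therefore, for $0<h\le h_0:=c_0/(2L)$,
$$c_0h\le\bar\psi(h)\le4\sum_n\sin^2(\pi nh)\|\Pi x_n\|^2+4T'.$$
Integrate against $h^{-2}$ over $[\delta,h_0]$. Using (11) and $\int_0^\infty h^{-2}\sin^2(\pi nh)\,dh=\pi^2|n|/2$, we find
$$c_0\log(h_0/\delta)\le\pi L\sqrt p+4T'/\delta.$$
The choice $\delta=h_0\exp(-1-\pi L\sqrt p/c_0)$ gives $T'\ge c_0\delta/4$. ∎

## Appendix F. Proof of Proposition 2

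Center $\Phi$, so that $\|\Phi\|\le1$ on $\mathrm{supp}\,P$. Let $\mathbb E_n$ denote the sample average and put $\bar\Phi=\mathbb E_n\Phi$. Then $\phi=U\Phi$ and $\widehat\phi=\widehat U(\Phi-\bar\Phi)$. The rows of $U$ and $\widehat U$ are the leading population and empirical eigenvectors, with zero rows for zero empirical eigenvalues. Put $\Pi=U^*U$ and $\widehat\Pi=\widehat U^*\widehat U$.

**Training error.** Write the contraction $B=U\widehat U^*$ as $Q|B|$ with $Q$ orthogonal. Since $(I-|B|)^2\preceq I-|B|^2$, we have $\|(Q-B)\widehat Uy\|\le\|\Pi^\perp\widehat\Pi y\|$. Also $Uy=B\widehat Uy+U\widehat\Pi^\perp y$. Hence
$$\|(Q\widehat U-U)y\|\le\|\Pi^\perp y\|+2\|\widehat\Pi^\perp y\|.$$
For $y=\Phi-\bar\Phi$, empirical optimality gives $\mathbb E_n\|\widehat\Pi^\perp y\|^2\le\mathbb E_n\|\Pi^\perp y\|^2$. Moreover, for every orthogonal $Q'$,
$$e_n(Q')=\mathbb E_n\|(Q'\widehat U-U)y\|^2+\|U\bar\Phi\|^2.$$
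Therefore $\sum_{j\le p}\theta_j/n\le\mathbb E\,e_n(O)\le9T_p+1/n$. The left inequality gives the lower bound on $q_n^2$.

**Error at a new observation.** Let $A=O\widehat U-U$, so that $\|A\|\le2$, and let $\Sigma$ be the covariance of $\Pi\Phi(V)$. Given the sample, the mean squared error at $V^\circ$ is at most $\mathrm{tr}(A\Sigma A^*)+4T_p+\|\bar\Phi\|^2$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that the average of $n$ independent positive semidefinite $p\times p$ matrices, each with mean $I$ and norm at most $R$, dominates $I/2$ except with probability at most $pe^{-n/(8R)}$.

Let $\lambda=32(\log n)/n$. We may assume $\lambda\le1$, since the error is bounded by a constant. Apply the bound to the matrices $\phi(V_i)\phi(V_i)^\top+\lambda I$, normalized to have mean $I$, with $R=2/\lambda$. With probability at least $1-1/n$,
$$\mathrm{tr}(A\Sigma A^*)\le2\,\mathbb E_n\|A\Pi\Phi\|^2+4\lambda p.$$
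On the complementary event, the trace is at most $4$. Finally,
$$\mathbb E_n\|A\Pi\Phi\|^2\le3e_n(O)+3\|\bar\Phi\|^2+12\,\mathbb E_n\|\Pi^\perp\Phi\|^2.$$
Taking expectations proves the upper bound. ∎
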